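# Parameter Estimation with Ambient Cosine and Hermite Likelihood Functions on Singular Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study surrogate likelihood functions obtained by truncating a tensor-product cosine or Hermite expansion, when the data have no density in the ambient coordinates. The density estimate then fails to converge, and we ask whether the posterior fails with it. On a $C^1$ manifold in general position it does not. The divergent factor is independent of the parameter, and the required amount of training data depends on the intrinsic dimension. Our main result concerns arbitrary distributions carried by sets that are porous along the coordinate axes. With no smoothness or doubling hypothesis, the surrogate likelihood ratios converge to the Radon–Nikodym derivatives along a set of truncation levels of logarithmic density one. Consequently, one redundant coordinate makes both representations consistent, in this sense, for every compactly supported distribution. Two examples show that porosity cannot be dropped and that logarithmic density cannot be replaced by natural density. A compact semialgebraic set has this consistency property for all distributions if and only if it contains no segment parallel to an axis.

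**Keywords.** Bayesian inference, nonparametric likelihood function, surrogate modeling, orthogonal series, singular measure, porosity, tangent measure

## 1. Introduction

When a model can be simulated but its likelihood cannot be evaluated, Bayesian inference can be run on a surrogate learned from simulations. Let $\mu_j$ be the law of an observation $y\in\mathbb R^n$ at the training parameter $\theta_j$, for $j=1,\dots,M$. Jiang and Harlim [1] use samples of these laws to construct an expansion
$$\hat p(y|\theta)=q(y)\sum_k\hat c_k(\theta)\psi_k(y),\tag{1.1}$$
where the $\psi_k$ are orthonormal for the weight $q$. They compare a basis learned by diffusion maps with the ambient cosine and Hermite bases. For data on a torus in $\mathbb R^3$, the ambient bases give visibly biased posteriors. The explanation in [1, Appendix B] is that the ambient density contains a Dirac factor in the normal direction, which (1.1) cannot approximate.

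However, the posterior is unchanged when $\hat p(y|\theta)$ is multiplied by a function of $y$. We therefore ask: *does the posterior converge even though the density does not?* If $\mathcal S_K$ denotes the cubic partial sum of the expansion, this is the question whether
$$\frac{\mathcal S_K(r\mu)}{\mathcal S_K\mu}\longrightarrow r\quad\text{in }\mu\text{-measure}\tag{1.2}$$
for a singular measure $\mu$ and a bounded function $r$. There are two obstacles. The Dirichlet kernel decays slowly along the axes, so distant data can interfere. It also changes sign, so the denominator can vanish where the data lie.

The earlier work falls into three groups.

- Classification and regression with Fourier and Hermite series are known to be consistent when ambient densities exist and satisfy integrability conditions; see [2] and [3, Chapter 17].
- Singular data have been treated with localized kernels. Nonnegative window kernels are consistent for all distributions [4, 5], and rates for singular designs are given in [6]. Closest to our setting, Mhaskar [7] and Mhaskar and O'Dowd [8] approximate functions on an unknown smooth manifold using ambient Hermite or spherical polynomials. Their kernels are smoothly filtered and are built for the dimension of the manifold.
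- In harmonic analysis, quadratic averages of Fourier transforms of singular measures are studied in [9, 10]. Poltoratski [11] proved an analogue of (1.2) for Cauchy integrals on the circle.

We know of no earlier result on (1.2) for sharp truncations and general singular measures.

In this paper, we first prove (1.2) on manifolds in general position, which include the torus of [1] (Theorem 3.3). We then prove it for every measure on an *axis-porous* set, along a set of $K$ of logarithmic density one (Theorem 4.4). The main step is to control the zeros of the denominator. After magnification, the denominator is a nonzero analytic function on the affine span of the data. Data that lie on its zero set must therefore become flatter at finer scales, and this can happen only at a vanishing proportion of scales.

Several of our tools are borrowed. The covering inequality (3.2) is the device of [4, 5]. Magnification limits and averages over scales come from the theory of tangent measures and scenery flows [12, 13, 14]. Our flatness numbers are a variant of those of Jones [15], and axis-porosity is a coordinate version of Cohen's line porosity [16].

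The rest of the paper is arranged in the following way. Section 2 reviews the two representations and reduces the question to likelihood ratios. Section 3 gives the error estimate and treats manifolds. Section 4 studies the zeros of the denominator and proves the main theorem. Section 5 gives the examples on sharpness, and Section 6 concludes. An appendix verifies the hypotheses for some fractal sets.

## 2. Conditional Density Estimation via Ambient Basis Functions

Let $\mu_1,\dots,\mu_M$ be probability measures on a compact set $\mathcal N\subset\mathbb R^n$, and put
$$\mu=\frac1M\sum_{j=1}^M\mu_j,\qquad r_j=\frac{d\mu_j}{d\mu}\in[0,M].$$
For each $j$, the training data $y_{1,j},\dots,y_{N,j}$ are i.i.d. samples of $\mu_j$. The letter $C$ denotes constants that do not depend on the truncation level or on $N$.

### 2.1 Review of the Cosine and Hermite Representations

We fix an affine normalization of each coordinate. In the cosine representation, $q$ is the uniform density on $[0,\pi]^n$, the $\psi_k$ are tensor products of $1,\sqrt2\cos t,\sqrt2\cos2t,\dots$, and we assume $\mathcal N\subset(0,\pi)^n$. In the Hermite representation, $q$ is the standard Gaussian density and the $\psi_k$ are tensor products of normalized Hermite polynomials. With $K$ modes per coordinate, set
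$$D_K(y,z)=q(y)\sum_{k\in\{0,\dots,K-1\}^n}\psi_k(y)\psi_k(z).$$
The estimator of [1], with $M$ basis functions $\varphi_l$ in the parameter space, is
$$\hat p_K(y|\theta_j)=\frac1N\sum_{i=1}^ND_K(y,y_{i,j}),\qquad \hat p_K(y|\theta)=\sum_{j=1}^M\ell_j(\theta)\,\hat p_K(y|\theta_j),\tag{2.1}$$
where $\ell_j(\theta)=M^{-1}\sum_l\varphi_l(\theta_j)\varphi_l(\theta)$. We use only that the $\ell_j$ are bounded and that $\ell_j(\theta_i)=\delta_{ij}$. The sample size $N=N_K$ depends on $K$. We allow $N=\infty$, meaning that the average in (2.1) is replaced by the integral against $\mu_j$.

Let $Y\sim\mu$ be independent of the training data, and define
$$\hat r_{j,K}(y)=\frac{\hat p_K(y|\theta_j)}{M^{-1}\sum_i\hat p_K(y|\theta_i)},\qquad e_K=\mathbb E\min\Big\{1,\max_j|\hat r_{j,K}(Y)-r_j(Y)|\Big\}.\tag{2.2}$$
The minimum is taken to be $1$ when the denominator vanishes.

Given a prior $p_0$ and observations $y^\dagger_1,\dots,y^\dagger_T$, define the posteriors
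$$\hat\Pi_K(d\theta)\propto\prod_{t=1}^T\big|\hat p_K(y_t^\dagger|\theta)\big|\,p_0(d\theta),\qquad \Pi(d\theta)\propto\prod_{t=1}^T\Big|\sum_j\ell_j(\theta)r_j(y_t^\dagger)\Big|\,p_0(d\theta).$$
We take absolute values because the expansions can be negative. The measure $\Pi$ is what the method would return if it knew the $M$ densities exactly, with respect to any dominating measure. If $p_0$ is supported on the training parameters, $\Pi$ is the exact posterior for the product likelihood.

**Proposition 2.1.** *Suppose that the observations are independent of the training data, that the law of each $y_t^\dagger$ is absolutely continuous with respect to $\mu$, and that the normalizing constant of $\Pi$ is almost surely positive. If $e_K\to0$ along a set of $K$, then $\|\hat\Pi_K-\Pi\|_{TV}\to0$ in probability along that set.*

**Proof.** By absolute continuity, $\hat r_{j,K}(y_t^\dagger)\to r_j(y_t^\dagger)$ in probability for each $j$ and $t$. Dividing by the denominators in (2.2) replaces $\hat p_K(y_t^\dagger|\theta)$ by $\sum_j\ell_j(\theta)\hat r_{j,K}(y_t^\dagger)$ and does not change $\hat\Pi_K$. The resulting unnormalized density converges to that of $\Pi$ in probability, uniformly in $\theta$. ∎

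### 2.2 Simplification of the Kernel

Let $\gamma=1$ for the cosine representation and $\gamma=2$ for the Hermite representation. To a length scale $h\in(0,1]$ we associate $K(h)=\lfloor h^{-\gamma}\rfloor$ and the kernel $G_h=(\pi h)^nD_{K(h)}$. Write $\operatorname{sinc}t=\sin t/t$ and
$$S(u)=\prod_{s=1}^n\operatorname{sinc}u_s,\qquad w(u)=\prod_{s=1}^n\frac1{1+|u_s|}.$$
We will often use $|S|\le2^nw$, $w(u)\le(1+|u|)^{-1}$, and $\min\{a,b\}\le a^{1-\tau}b^\tau$ for $0<\tau<1$.

**Proposition 2.2.** *For $y,z\in\mathcal N$, $h\in(0,1]$ and $u=(z-y)/h$,*
$$|G_h(y,z)|\le Cw(u),\qquad |G_h(y,z)-S(u)|\le Ch.\tag{2.3}$$

**Proof.** In one dimension we claim that, uniformly on compact subsets of the open domain,
$$D_{K(h)}(y,z)=\frac{\sin((y-z)/h)}{\pi(y-z)}+O(1).\tag{2.4}$$
Changing the frequency $1/h$ by $O(1)$ changes the main term by $O(1)$. For cosines, (2.4) thus follows from
$$2\pi D_K(y,z)=\frac{\sin((K-\frac12)(y-z))}{\sin((y-z)/2)}+\frac{\sin((K-\frac12)(y+z))}{\sin((y+z)/2)}.$$

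For Hermite polynomials, $D_K(y,z)=\sqrt{q(y)/(2q(z))}\;k_{K-1}(y/\sqrt2,z/\sqrt2)$. Here $k_m$ is the kernel of the projection onto the Hermite functions of degree at most $m$. By [17, Theorem 2.4], uniformly on compact sets,
$$k_m(x,x')=\frac{\sin(\omega_m(x-x'))}{\pi(x-x')}+O(m^{-1/2}),\qquad \omega_m=\tfrac12\big(\sqrt{2m+1}+\sqrt{2m+3}\big).$$
Since $\sqrt{q(y)/q(z)}=1+O(|y-z|)$, we again obtain (2.4).

Therefore $G_h=\prod_s(\operatorname{sinc}u_s+O(h))$. As $\mathcal N$ is bounded, $h\le C/(1+|u_s|)$, and (2.3) follows. ∎

## 3. Error Estimation

In this section, we show that all the estimates $\hat p_K(Y|\theta_j)$ share a common factor, up to a small error. We then compute this factor on a manifold.

### 3.1 Error estimation on axis-porous sets

A *row* is a sequence of congruent closed cubes, with edges parallel to the axes, stacked face to face along one axis. A Borel set $E$ is **axis-porous** if there is an integer $\kappa\ge2$ such that every row of $\kappa$ cubes, of any size and position, contains a cube disjoint from $E$. Our hypothesis on the data is:

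> **(P)** The measure $\mu$ is concentrated on a countable union of axis-porous sets.

Call $E$ *transversal* if the angles between its chords and the axes are bounded away from zero. In any row, only a bounded number of cubes meet a transversal set, so it is axis-porous. A $C^1$ submanifold is transversal near each point where its tangent space contains no coordinate axis. Fractal examples are given in Appendix A.

Let $\chi(u)=(1-|u|)_+$. For $y\in\operatorname{supp}\mu$ and a finite measure $\lambda$, define the local mass $m_h(y)$ and the magnified measure $\lambda_{y,h}$ by
$$m_h(y)=\int\chi\Big(\frac{z-y}h\Big)d\mu(z),\qquad \int g\,d\lambda_{y,h}=\frac1{m_h(y)}\int g\Big(\frac{z-y}h\Big)d\lambda(z).\tag{3.1}$$
Let $\mathcal Q_h$ be a grid of half-open cubes of diameter $h/2$, with edges parallel to the axes. If $y\in Q\in\mathcal Q_h$, then $m_h(y)\ge\mu(Q)/2$, so $\int_Qd\mu/m_h\le2$. By Fubini's theorem, for any Borel set $E$ and any $g\ge0$,
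$$\int_E\Big(\int g\,d\lambda_{y,h}\Big)d\mu(y)\le2\lambda(\mathbb R^n)\,\sup_z\sum_{Q\in\mathcal Q_h,\;Q\cap E\ne\emptyset}\;\sup_{y\in Q}g\Big(\frac{z-y}h\Big).\tag{3.2}$$
This inequality holds with any finite measure in the role of $\mu$.

**Proposition 3.1.** *If $E$ is axis-porous, there are $\tau\in(0,1)$ and $C$ such that, for all $z\in\mathbb R^n$ and $h>0$,*
$$\sum_{Q\in\mathcal Q_h,\;Q\cap E\ne\emptyset}\;\sup_{y\in Q}w\Big(\frac{z-y}h\Big)^\tau\le C.\tag{3.3}$$
*Consequently, for every finite measure $\lambda$ and every $h>0$,*
$$\int_E\Big(\int w^\tau d\lambda_{y,h}\Big)d\mu(y)\le2C\lambda(\mathbb R^n).\tag{3.4}$$

**Proof.** A row of $\kappa^b$ cubes splits into $\kappa$ blocks of $\kappa^{b-1}$ cubes. These blocks are contained in the successive cubes of a row of $\kappa$ larger cubes, so one block misses $E$. By induction, at most $(\kappa-1)^b$ of the small cubes meet $E$. Hence, for some $\eta\in(0,1]$, a row of $L$ cubes has at most $CL^{1-\eta}$ cubes that meet $E$.

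Index $\mathcal Q_h$ by $k\in\mathbb Z^n$, with $z$ in the cube of index $0$. The $k$th term in (3.3) is at most $Cw(k)^\tau$. Fix $s$ and $b\ge0$, and consider the indices with $2^b\le|k_s|=|k|_\infty<2^{b+1}$. For each choice of the other coordinates, at most $C2^{b(1-\eta)}$ values of $k_s$ occur in the sum. These indices therefore contribute at most
$$C\,2^{b(1-\eta)}\,2^{-b\tau}\,2^{b(n-1)(1-\tau)}=C\,2^{b(n(1-\tau)-\eta)}.$$
This is summable in $b$ for $\tau=1-\eta/(2n)$. Inequality (3.4) now follows from (3.2). ∎

Let $\mathcal C(h)$ be the number of cubes of $\mathcal Q_h$ that meet $\mathcal N$. Our condition on the amount of training data is
$$\mathcal C(K^{-1/\gamma})/N_K\to0.\tag{3.5}$$
Since $h$ and $K(h)^{-1/\gamma}$ are comparable, (3.5) implies $\mathcal C(h)/N_{K(h)}\to0$ as $h\to0$. Define
$$A_{j,h}(y)=\frac{(\pi h)^n\,\hat p_{K(h)}(y|\theta_j)}{m_h(y)},\qquad F_h(y)=\int S\,d\mu_{y,h}.$$

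**Proposition 3.2.** *Assume (P) and (3.5). Then $A_{j,h}(Y)-r_j(Y)F_h(Y)\to0$ in probability as $h\to0$.*

**Proof.** It suffices to work on the event $\{Y\in E\}$ for one axis-porous set $E$. On this event, $W_h=\int w^\tau d\mu_{Y,h}$ is bounded in probability, uniformly in $h$, by (3.4).

By (2.3) and $\mu_j\le M\mu$, the conditional variance of $A_{j,h}(Y)$ given $Y$ is at most $CW_h/(Nm_h(Y))$. This tends to zero in probability, because $\mathbb E[1/m_h(Y)]\le2\mathcal C(h)$.

The conditional mean is $m_h(Y)^{-1}\int G_h(Y,z)r_j(z)\,d\mu(z)$. Since $|G_h-S|\le C\min\{h,w\}$, replacing $G_h$ by $S$ changes it by at most $Ch^{1-\tau}W_h$. It remains to bound
$$\frac1{m_h(Y)}\int w\Big(\frac{z-Y}h\Big)\,|r_j(z)-r_j(Y)|\,d\mu(z).\tag{3.6}$$
Choose a bounded Lipschitz function $f$ with $\|f-r_j\|_{L^1(\mu)}<\varepsilon$. With $u=(z-y)/h$, we have $|f(z)-f(y)|\,w(u)\le C_f\min\{h,w(u)\}$. Hence (3.6) is at most
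$$C_fh^{1-\tau}W_h+|f(Y)-r_j(Y)|\,W_h+\int w\,d\lambda_{Y,h},\qquad \lambda=|f-r_j|\,\mu.$$
The first term tends to zero in probability. The other two are small in probability when $\varepsilon$ is small, uniformly in $h$, by (3.4) and Markov's inequality. ∎

The factor $F_h$ cancels in the ratio (2.2). Thus the estimator is consistent as long as $F_h(Y)$ stays away from zero.

### 3.2 Error estimation on a manifold

Let $V$ be a linear subspace of dimension $d\ge1$ that contains no axis. It is transversal, so (3.3) with $h=1$ gives, for some $\tau<1$,
$$\sup_{z\in\mathbb R^n}\int_Vw(v-z)^\tau dv<\infty.\tag{3.7}$$
In particular, $S$ is integrable on $V$. Let $U=[-\frac12,\frac12]^n$. Since $S(v)=\int_Ue^{2iv\cdot\xi}d\xi$, for $v\in V$ we have
$$S(v)=\int_Ve^{2iv\cdot\xi}\operatorname{vol}_{n-d}\big(U\cap(\xi+V^\perp)\big)\,d\xi.$$
The section volume is continuous at $\xi=0$, and Fourier inversion gives
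$$\int_VS(v)\,dv=\pi^d\operatorname{vol}_{n-d}(U\cap V^\perp)>0.\tag{3.8}$$

**Theorem 3.3.** *Let $\mathcal N$ lie in an embedded $C^1$ submanifold of dimension $d$, $1\le d<n$, whose tangent space $T_y$ contains no axis for $\mu$-almost every $y$. Let each $\mu_j$ have a density $p(\cdot|\theta_j)$ with respect to the volume measure. Put $h=K^{-1/\gamma}$ and assume $N_Kh^d\to\infty$. Then, in probability,*
$$(\pi h)^{n-d}\,\hat p_K(Y|\theta_j)\longrightarrow\operatorname{vol}_{n-d}(U\cap T_Y^\perp)\;p(Y|\theta_j),\tag{3.9}$$
*and $e_K\to0$. If $r_j$ is Lipschitz, then*
$$\hat r_{j,K}(Y)-r_j(Y)=O_P\big(h\log^{n-1}(2/h)+(N_Kh^d)^{-1/2}\big).\tag{3.10}$$

**Proof.** The measure $\mu$ is concentrated on countably many transversal sets $E$, and $\mathcal C(h)\le Ch^{-d}$. Thus Proposition 3.2 applies, and we again work on one event $\{Y\in E\}$.

Let $\bar q$ be the density of $\mu$. At a Lebesgue point $y$ with $\bar q(y)>0$, the measures $h^{-d}m_h(y)\mu_{y,h}$ converge vaguely to $\bar q(y)$ times Lebesgue measure on $T_y$. In particular, $h^{-d}m_h(y)$ has a positive finite limit. The tails satisfy $\int_{|u|>R}|S|\,d\mu_{Y,h}\le CR^{\tau-1}W_h$. Therefore
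$$h^{-d}m_h(Y)F_h(Y)\to\bar q(Y)\int_{T_Y}S$$
in probability. Together with Proposition 3.2 and (3.8), this gives (3.9), and hence $e_K\to0$.

For (3.10), write $\hat r_{j,K}-r_j=(A_{j,h}-r_j\bar A_h)/\bar A_h$, where $\bar A_h=M^{-1}\sum_iA_{i,h}$. The denominator has a positive limit in probability. The conditional variance of the numerator is $O_P(1/(N_Kh^d))$. Its conditional mean is $m_h(Y)^{-1}\int G_h(Y,z)(r_j(z)-r_j(Y))\,d\mu(z)$, which is bounded in modulus by
$$Ch\int_{|u|\le C/h}|u|\,w(u)\,d\mu_{Y,h}(u).$$
Apply (3.2), indexing the cubes as in Proposition 3.1. If $|k_s|=|k|_\infty$, the $k$th term is at most $C\prod_{s'\ne s}(1+|k_{s'}|)^{-1}$. By transversality, each choice of the other coordinates admits a bounded number of values of $k_s$. The sum is therefore $O(\log^{n-1}(2/h))$. ∎

**Remark 3.4.** The torus in [1, Example II] satisfies the geometric hypothesis, since each component of its unit normal $\mathbf n$ vanishes only on a null set. The section volume in (3.9) is then $1/|\mathbf n|_\infty$. By Fubini's theorem, any manifold with $d<n$ satisfies the hypothesis after almost every rotation.

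Theorem 3.3 requires only $N\gg K^{d/\gamma}$ samples, although $K^n$ coefficients are estimated. With $h\asymp N^{-1/(d+2)}$, the bound (3.10) is $N^{-1/(d+2)}$ up to logarithms, which is the usual rate for Lipschitz functions of $d$ variables.

## 4. Zeros of the Denominator

For a general measure, $F_h(y)$ need not converge or keep a fixed sign. We first describe the zeros of its possible limits, and then show that they matter at few scales.

### 4.1 Zeros at a single scale

**Proposition 4.1.** *Let $\nu\ne0$ be a positive measure on a linear subspace $V\subset\mathbb R^n$, with $\int w\,d\nu<\infty$. Then $S*\nu$ is real analytic and does not vanish identically on $V$.*

**Proof.** For $\zeta$ in a compact subset of $\mathbb C^n$ we have $|S(\zeta-v)|\le Cw(v)$, so $S*\nu$ is entire. Suppose that it vanishes on $V$.

We first remove the axes contained in $V$. Say $V=\mathbb R\times V'$. Choose a strictly positive Schwartz function $\phi$ on $\mathbb R$ with Fourier transform supported in $(-1,1)$, so that $\phi*\operatorname{sinc}=\pi\phi$. Integrate the identity $S*\nu=0$ against $\phi$ in the first variable. Fubini's theorem applies because $(\phi*|\operatorname{sinc}|)(t)\le C/(1+|t|)$. We obtain the same identity on $V'\subset\mathbb R^{n-1}$ for the projection of $\phi(v_1)\,d\nu(v)$. This measure is nonzero and satisfies the same integrability condition. Repeating this step, we may assume that $V$ contains no axis. If $V=\{0\}$, the identity says $\nu=0$, a contradiction.

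Otherwise, $c=\int_VS$ is positive by (3.8). For $R\ge1$ and $x\in V$, put
$$I_R(x)=\int_VS(v)\frac{w((x+v)/R)}{w(x/R)}\,dv=\int_V\prod_{s}\Big(\operatorname{sinc}(v_s)\,\frac{R+|x_s|}{R+|x_s+v_s|}\Big)dv.$$
The $s$th factor differs from $\operatorname{sinc}v_s$ by at most
$$\frac{|v_s\operatorname{sinc}v_s|}{R+|x_s+v_s|}\le\frac1{R+|x_s+v_s|}.$$
Expanding the product writes the integrand as $S(v)$ plus $2^n-1$ terms. Each of these is bounded by $2^n\min\{1/R,\,w(v-z)\}$ for a point $z$ with $z_s\in\{0,-x_s\}$. By (3.7), $|I_R(x)-c|\le CR^{\tau-1}$ uniformly in $x$. Fix $R$ so that $I_R\ge c/2$. Then
$$0=\int_Vw(u/R)\,(S*\nu)(u)\,du=\int w(x/R)\,I_R(x)\,d\nu(x)>0,$$
a contradiction. The exchange of integrals is valid because the same expansion bounds the absolute double integral by $C\int w(x/R)\,d\nu(x)<\infty$. ∎

For a Radon measure $\nu$, a point $u\in\operatorname{supp}\nu$, a radius $r>0$ and $1\le d\le n$, define
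$$\beta_d(\nu,u,r)=\min_H\frac{\int\chi\big(\frac{v-u}r\big)\operatorname{dist}\big(\frac{v-u}r,H\big)\,d\nu(v)}{\int\chi\big(\frac{v-u}r\big)\,d\nu(v)},$$
where $H$ ranges over the linear subspaces of dimension $d-1$. We need three properties.

- **(B1)** $\beta_d(\mu_{y,h},u,r)=\beta_d(\mu,y+hu,hr)$.
- **(B2)** If $\nu_i\to\nu$ vaguely and $\operatorname{supp}\nu_i\ni u_i\to u\in\operatorname{supp}\nu$, then $\beta_d(\nu_i,u_i,r)\to\beta_d(\nu,u,r)$.
- **(B3)** If the affine span of $\operatorname{supp}\nu$ has dimension $d$, then $\beta_d(\nu,u,r)>0$ for large $r$.

Property (B1) is a change of variables. For (B2), the integrands are equicontinuous and supported in a fixed compact set, and the limiting denominator is positive. For (B3), $\beta_d=0$ forces the part of the support in the open ball $B(u,r)$ into some $u+H$.

**Proposition 4.2.** *Let $\nu\ne0$ be a positive measure with $\int w\,d\nu<\infty$, and let $d$ be the dimension of the affine span $V$ of its support. If $d=0$, then $S*\nu$ has no zero on the support. If $d\ge1$, then $\beta_d(\nu,u,r)\to0$ as $r\to0$ at $\nu$-almost every zero $u$ of $S*\nu$.*

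**Proof.** Translation preserves the hypothesis, so we may take $V$ linear. By Proposition 4.1, $f=(S*\nu)|_V$ is analytic and not identically zero. This settles the case $d=0$.

Let $d\ge1$. Each zero of $f$ has finite order, so it belongs to one of the countably many sets
$$Z_{\mathbf a}=\{u\in V:\ \partial^{\mathbf a}f(u)=0,\ \nabla\partial^{\mathbf a}f(u)\ne0\}.$$
These are smooth embedded submanifolds of dimension $d-1$. By the density theorem for Radon measures [18, Corollary 2.14], $\nu(B(u,r)\setminus Z_{\mathbf a})=o(\nu(B(u,r)))$ at $\nu$-almost every $u\in Z_{\mathbf a}$. Fix such a point and take $H=T_uZ_{\mathbf a}$. Since $\chi=\int_0^1\mathbf 1_{B(0,t)}\,dt$, the complement of $Z_{\mathbf a}$ contributes $o(1)$ to the quotient defining $\beta_d$. The points of $Z_{\mathbf a}\cap B(u,r)$ are within $o(r)$ of $u+H$, so they also contribute $o(1)$. ∎

### 4.2 Averaging over scales

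**Proposition 4.3.** *Assume (P). For every $\varepsilon>0$ there are $\delta>0$ and $\Lambda$ such that, for every bounded interval $I\subset[0,\infty)$ of length at least $\Lambda$,*
$$\frac1{|I|}\int_I\mu\{y:|F_{2^{-t}}(y)|\le\delta\}\,dt\le3\varepsilon.\tag{4.1}$$

**Proof.** Suppose that this fails for some $\varepsilon$. Then for each $i\ge1$ there are arbitrarily long intervals $I_i$ on which (4.1) fails with $\delta=1/i$.

*Step 1: tails.* Finitely many axis-porous sets cover all but $\varepsilon/2$ of $\mu$. By (3.4) and Markov's inequality, there are $\tau<1$ and $C_0$ such that, for every $h$,
$$\mu\Big\{y:\int w^\tau d\mu_{y,h}>C_0\Big\}\le\varepsilon.$$

*Step 2: last visits are rare.* For integers $a\ge1$ and $b\in\mathbb Z$, choose positive integers $L_{a,b}$ with $2n\sum_{a,b}1/L_{a,b}\le\varepsilon$. Call $(y,t)$ a *last visit* of type $(d,a,b)$ if
$$\beta_d(\mu,y,2^{-t-b})>\frac1a,\qquad \beta_d(\mu,y,2^{-t-b-l})\le\frac1a\quad\text{for }l=1,\dots,L_{a,b}.$$
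For a fixed point $y$ and a fixed type, no two such values of $t$ differ by an integer in $[1,L_{a,b}]$. They therefore have Lebesgue measure at most $1$ in any interval of length $L_{a,b}$, and occupy a fraction at most $2/L_{a,b}$ of any longer interval.

Take $I_i$ longer than all $L_{a,b}$ with $a,|b|\le i$. The last visits of these types then have probability at most $\varepsilon$ when $y\sim\mu$ and $t$ is uniform on $I_i$. By Fubini's theorem, there are $t_i\in I_i$ and a Borel set $E_i\subset\operatorname{supp}\mu$ with $\mu(E_i)\ge\varepsilon$ such that, with $h_i=2^{-t_i}$, every $y\in E_i$ satisfies:

1. $|F_{h_i}(y)|\le1/i$;
2. $\int w^\tau d\mu_{y,h_i}\le C_0$;
3. $(y,t_i)$ is not a last visit of any type with $a,|b|\le i$.

*Step 3: a limit that charges the zero set.* Let $m'_{h_i}$ be the local mass (3.1) of $\mu|_{E_i}$. Apply (3.2) with $\mu|_{E_i}$ as the reference measure, $\lambda=\mu$ and $g=\chi$. This gives $\int_{E_i}(m_{h_i}/m'_{h_i})\,d\mu\le C_n$, with $C_n$ depending only on $n$. Hence some $y_i\in E_i$ has $m'_{h_i}(y_i)\ge(\varepsilon/C_n)\,m_{h_i}(y_i)$. Put
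$$\nu_i=\mu_{y_i,h_i},\qquad E_i'=\{u:|u|\le1,\ y_i+h_iu\in E_i\},\qquad \alpha_i=\nu_i|_{E_i'}.$$
The mass of $\alpha_i$ is at least $\varepsilon/C_n$. By property 2, along a subsequence $\nu_i\to\nu$ vaguely and $\alpha_i\to\alpha$ weakly, with
$$0\ne\alpha\le\nu,\qquad \int w^\tau d\nu\le C_0.$$
Every point of $\operatorname{supp}\alpha$ is a limit of points $u_i\in E_i'$.

For $|u|\le1$ we have $|S(u-v)|\le C(1+|v|)^{\tau-1}w(v)^\tau$. Thus the tails are uniformly small, and $S*\nu_i\to S*\nu$ uniformly on the closed unit ball. If $u\in E_i'$ and $z=y_i+h_iu$, then
$$|S*\nu_i(u)|=|F_{h_i}(z)|\,\frac{m_{h_i}(z)}{m_{h_i}(y_i)}\le\frac{\nu_i(B(0,2))}i\le\frac Ci.$$
It follows that $S*\nu=0$ on $\operatorname{supp}\alpha$.

*Step 4: contradiction.* Let $d$ be the dimension of the affine span of $\operatorname{supp}\nu$. Since $0\ne\alpha\le\nu$, Proposition 4.2 shows that $d\ge1$ and that some $u\in\operatorname{supp}\alpha$ satisfies
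$$\beta_d(\nu,u,r)\to0\quad\text{as }r\to0.\tag{4.2}$$
By (B3), choose $a\ge1$ and $b_0\in\mathbb Z$ with $\beta_d(\nu,u,2^{-b_0})>1/a$. Take $u_i\in E_i'$ with $u_i\to u$, and let
$$\mathcal B=\{b\in\mathbb Z:\ \beta_d(\nu_i,u_i,2^{-b})>1/a\text{ for infinitely many }i\}.$$
By (B2), $b_0\in\mathcal B$. If $b\in\mathcal B$, then (B1), property 3 and the pigeonhole principle give $b+l\in\mathcal B$ for some $l\in\{1,\dots,L_{a,b}\}$. So $\mathcal B$ is unbounded above. By (B2) again, $\beta_d(\nu,u,2^{-b})\ge1/a$ for every $b\in\mathcal B$, which contradicts (4.2). ∎

A set $\mathcal K\subset\mathbb N$ has logarithmic density one if $(\log L)^{-1}\sum_{K\in\mathcal K,\,K\le L}1/K\to1$. We can now prove the main result.

**Theorem 4.4.** *Assume (P) and (3.5), for either representation. Then, uniformly over integers $1\le L<L'$,*
$$\frac1{\log(L'/L)}\sum_{L\le K<L'}\frac{e_K}K\longrightarrow0\quad\text{as }L'/L\to\infty.\tag{4.3}$$
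*In particular, $e_K\to0$ along a set of logarithmic density one. Under the hypotheses of Proposition 2.1, the posterior converges along this set.*

*If, in addition, $\liminf_{r\to0}\beta_n(\mu,y,r)>0$ for $\mu$-almost every $y$, then $e_K\to0$ along all integers.*

**Proof.** We have $\hat r_{j,K(h)}=A_{j,h}/(M^{-1}\sum_iA_{i,h})$ and $M^{-1}\sum_ir_i=1$. By Proposition 3.2, for every fixed $\delta>0$,
$$e_{K(h)}\le\mu\{|F_h|\le\delta\}+o(1)\quad\text{as }h\to0.\tag{4.4}$$
By Proposition 4.3, the averages of $e_{K(2^{-t})}$ over intervals $I\subset[0,\infty)$ tend to zero uniformly as $|I|\to\infty$. The set of $t$ with $K(2^{-t})=K$ is an interval of length $\gamma^{-1}\log_2(1+1/K)\asymp1/K$. This proves (4.3). Each set $\{K:e_K>1/i\}$ therefore has logarithmic density zero, and a diagonal argument gives a single set of logarithmic density one along which $e_K\to0$.

For the last assertion, suppose that $e_K\not\to0$. By (4.4), there are $\varepsilon>0$ and $h_i\to0$ with $\mu\{|F_{h_i}|\le1/i\}>3\varepsilon$. Choose $a$ such that, outside a set of measure at most $\varepsilon$, we have $\beta_n(\mu,y,r)\ge1/a$ for all $r\le1/a$. Use this condition in place of property 3 in the proof of Proposition 4.3. Steps 1 and 3 give $0\ne\alpha\le\nu$ with $S*\nu=0$ on $\operatorname{supp}\alpha$. By (B1) and (B2), $\beta_n(\nu,u,r)\ge1/a$ for all $u\in\operatorname{supp}\alpha$ and all $r>0$. The affine span of $\operatorname{supp}\nu$ is then $\mathbb R^n$, and this contradicts Proposition 4.2. ∎

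The exceptional set depends on the unknown distributions. By (4.3), it can be avoided with high probability by drawing $K$ from a wide range $[L,L')$, with probabilities proportional to $1/K$.

Hypothesis (P) can always be arranged by making the data more singular.

**Theorem 4.5.** *Let $\mu_1,\dots,\mu_M$ be arbitrary probability measures on $\mathcal N$. Append to every observation the coordinate $y_{n+1}=(y_1+\dots+y_n)/n$, and use either representation in $\mathbb R^{n+1}$. If $N_KK^{-n/\gamma}\to\infty$, then (4.3) holds.*

**Proof.** The new data lie in the hyperplane with normal $(1,\dots,1,-n)$. It contains no axis, so it is transversal. The embedding is injective, so the $r_j$ are unchanged, and $\mathcal C(h)\le Ch^{-n}$. In the cosine case, $y_{n+1}\in(0,\pi)$. Theorem 4.4 applies. ∎

## 5. Parameter Estimation on Segments and Semialgebraic Sets

In this section, we show that Theorem 4.4 is sharp in two ways. In Examples I and II, $M=2$, $N=\infty$, $h=K^{-1/\gamma}$, and $\mathcal N$ is a nondegenerate closed segment. Both representations are covered. Define
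$$\Delta_{K,J}(\mu_1,\mu_2)=\mu_1\{y:\ |\hat p_K(y|\theta_2)|>J\,|\hat p_K(y|\theta_1)|\}.$$
The pairs $(\mu_1,\mu_2)$ form a compact metric space under weak convergence. For fixed $K$, weak convergence implies uniform convergence of $\hat p_K(\cdot|\theta_j)$ on $\mathcal N$. By the portmanteau theorem, $\Delta_{K,J}$ is lower semicontinuous.

On the event defining $\Delta_{K,J}$ with $J>1$, we have $|\hat r_{1,K}|\le2/(J-1)$. On the other hand, $r_1>0$ holds $\mu_1$-almost everywhere. Thus, along any infinite set of $K$,
$$J_K\to\infty\ \text{ and }\ \liminf\Delta_{K,J_K}>0\quad\Longrightarrow\quad\liminf e_K>0.\tag{5.1}$$

### 5.1 Example I: A Segment Parallel to an Axis

Without porosity, a single observation can make the posterior nearly certain of the wrong parameter.

**Theorem 5.1.** *Let $\mathcal N$ be parallel to an axis. For a residual set of pairs $(\mu_1,\mu_2)$, there is a set of $K$ of upper logarithmic density one along which $\liminf e_K>0$ and*
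$$\hat p_K(y|\theta_1)/\hat p_K(y|\theta_2)\to0\quad\text{in }\mu_1\text{-probability}.$$

**Proof.** For $J\ge2$, let $\mathcal U_J$ be the set of pairs for which some integer $L\ge J$ satisfies $\Delta_{K,J}>1-1/J$ for all $K\in[L,L^J]$. This set is open. For a pair in every $\mathcal U_J$, the union of the corresponding intervals has the stated properties, by (5.1). By Baire's theorem, it suffices to show that $\mathcal U_J$ is dense.

Identify $\mathcal N$ with an interval. By (2.3),
$$\pi^nh^{n-1}D_K(y,z)=\frac{\sin((y-z)/h)}{y-z}+O(1).$$
The pairs $(\sum_ia_i\delta_{z_i},\sum_ib_i\delta_{z_i})$, with finitely many distinct interior points $z_i$ and positive weights, are dense. Keep the second measure. In the first, replace the atom at $z_i$ by the density $a_i/(\Lambda s)$, where $s=y-z_i\in(e^{-2\Lambda},e^{-\Lambda})$. This preserves the mass and is a weakly small change when $\Lambda$ is large.

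For such $y$, Dirichlet's convergence theorem gives the first of the bounds
$$\limsup_{K\to\infty}\pi^nh^{n-1}|\hat p_K(y|\theta_1)|\le\frac{\pi a_i}{\Lambda s}+C,\qquad \pi^nh^{n-1}|\hat p_K(y|\theta_2)|\ge\frac{b_i|\sin(s/h)|}s-C.$$
The second holds because the other atoms stay at a fixed positive distance. The constant $C$ is independent of $\Lambda$, for $\Lambda$ large, and $Cs\le Ce^{-\Lambda}$.

Fix a large $\Lambda$. For each such $y$ and all large $K$, the condition $|\sin(s/h)|\ge\Lambda^{-1/2}$ then implies $|\hat p_K(y|\theta_2)|>J|\hat p_K(y|\theta_1)|$. Since $s$ has a density, $s/h$ becomes equidistributed modulo $2\pi$. Hence, for $\Lambda$ large enough,
$$\liminf_{K\to\infty}\Delta_{K,J}\ge1-\tfrac2\pi\arcsin\Lambda^{-1/2}>1-1/J,$$
and the modified pair lies in $\mathcal U_J$. ∎

### 5.2 Example II: A Tilted Segment

Let $n\ge2$ and $\mathcal N=\{y_0+sv:0\le s\le s_0\}$, with $v=(5,1,0,\dots,0)$. This segment is transversal, so Theorem 4.4 applies to every pair of measures on it. Nevertheless, the exceptional set need not have natural density zero.

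**Theorem 5.2.** *For a residual set of pairs $(\mu_1,\mu_2)$ on this segment, there is a set of $K$ of upper natural density at least $1/4$ along which $\liminf e_K>0$.*

**Proof.** For $J\ge2$, let $\mathcal U_J$ be the open set of pairs for which some integer $L\ge J$ satisfies $\Delta_{K,J}>1/5$ for all $K\in[3L/4,L]$. By (5.1) and Baire's theorem, it suffices to show that $\mathcal U_J$ is dense.

Start from continuous positive probability densities $g_1,g_2$ on $[0,s_0]$; such pairs are dense. Let $\mu_2$ have density $g_2$. Put $\sigma=\frac\pi3L^{-1/\gamma}$, and let $\mu_1$ have an atom at each point $s=k\sigma\in[0,s_0]$, of mass
$$\frac\sigma{2Z_L}\big(2+(-1)^k\big)\,g_1(k\sigma),$$
where $Z_L$ is the normalizing constant. As $L\to\infty$, we have $Z_L\to1$ and $\mu_1\to g_1\,ds$ weakly. The total mass of the atoms with odd $k$ tends to $1/4$.

The function $f(s)=S(sv)=\operatorname{sinc}(5s)\operatorname{sinc}(s)$ has Fourier transform $\hat f(\xi)=\int f(s)e^{-is\xi}ds$ equal to $\pi/5$ for $|\xi|\le4$ and to $0$ for $|\xi|\ge6$. For $K\in[3L/4,L]$, the number $\rho=\sigma/h$ satisfies $3\le\pi/\rho\le4$. Poisson summation gives
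$$\sum_{l\in\mathbb Z}f(l\rho)=\frac\pi{5\rho},\qquad \sum_{l\in\mathbb Z}(-1)^lf(l\rho)=\frac{2\pi}{5\rho}.$$
Therefore
$$\sum_{l\in\mathbb Z}\big(2-(-1)^l\big)f(l\rho)=0.\tag{5.2}$$

Let $y$ be an atom with odd index $k$, with $k\sigma$ in a fixed compact subset of $(0,s_0)$. Then
$$\pi^nh^{n-1}\hat p_K(y|\theta_1)=\frac\rho{2Z_L}\sum_l\big(2-(-1)^l\big)\,g_1((k+l)\sigma)\,G_h(y,y+l\sigma v),$$
where the sum runs over the atoms. By (2.3), the $l$th term is $O((1+l^2)^{-1})$, and for fixed $l$ it equals $(2-(-1)^l)g_1(k\sigma)f(l\rho)+o(1)$. By (5.2) and dominated convergence, the sum tends to zero as $L\to\infty$, uniformly in these $y$ and $K$. In the same way, $\pi^nh^{n-1}\hat p_K(y|\theta_2)=\pi g_2(k\sigma)/5+o(1)$, which is bounded away from zero.

Choose the compact subset to have $g_1$-mass greater than $4/5$. Then $(\mu_1,\mu_2)\in\mathcal U_J$ for all large $L$. ∎

By the law of large numbers for each fixed $K$, both examples persist for finite $N_K$ that grows fast enough.

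### 5.3 Example III: Semialgebraic Data Sets

For sets defined by polynomial equations and inequalities, the results above give a complete classification.

**Theorem 5.3.** *Let $\mathcal N$ be compact and semialgebraic. Then (4.3) holds for every $M$, all probability measures $\mu_j$ on $\mathcal N$, and all sample sizes satisfying (3.5), if and only if $\mathcal N$ contains no nondegenerate segment parallel to an axis.*

**Proof.** Necessity follows from Theorem 5.1. For sufficiency, we show by induction on the dimension that a semialgebraic set without such segments is a countable union of transversal sets. Theorem 4.4 then applies.

A semialgebraic set of dimension zero is finite. In general, the set is a finite union of smooth semialgebraic manifolds $X$ [19, Chapter 2]. For the $s$th coordinate vector $\mathbf e_s$, the set $X_s=\{y\in X:\mathbf e_s\in T_yX\}$ is semialgebraic. It has empty interior in $X$, since otherwise an integral curve of $\mathbf e_s$ would be a segment in $X$. Hence $\dim X_s<\dim X$, and the induction hypothesis applies to $X_s$. Near every point outside $\bigcup_sX_s$, the manifold $X$ is transversal. ∎

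## 6. Conclusion

We have shown that the absence of an ambient density does not, by itself, prevent the cosine and Hermite posteriors from converging. On manifolds in general position, the divergent factor cancels. On axis-porous sets, it cancels for all distributions, outside a set of truncation levels of logarithmic density zero. The examples exhibit two actual sources of failure: interference along the coordinate axes, and zeros of the truncated expansion that fall on the data.

These results are compatible with the experiments in [1]. The torus experiment there uses $K=10$ and $T=10{,}000$, whereas we let $K\to\infty$ with $T$ and $M$ fixed. The bias term in (3.10) decays only like $K^{-1}$ for cosines and $K^{-1/2}$ for Hermite polynomials, up to logarithms, at a cost of $K^n$ basis functions. A data-driven basis may therefore be much more economical.

Our analysis assumes independent training samples and a fixed normalization of the coordinates, and it does not estimate the interpolation error in $\theta$. A rate in (4.3), and an analogue of Theorem 5.3 for all compact sets, remain open.

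## Appendix A. Fractal Examples

Let $\Gamma\subset\mathbb R$ be a Cantor set obtained by repeatedly removing a fixed middle proportion of each interval. There is $c>0$ such that every interval $I$ contains a subinterval of length $c|I|$ that misses $\Gamma$.

**Products.** A row of cubes projects onto consecutive intervals of one axis, so $\Gamma^n$ is axis-porous. Its dimension can be made arbitrarily close to $n$. Suppose further that $\mu$ has a density bounded above and below with respect to the natural product measure on $\Gamma^n$. Every small ball $B(y,r/2)$ centered on $\Gamma^n$ contains a similar copy of $\Gamma^n$ with diameter comparable to $r$ and mass comparable to $\mu(B(y,r))$. The mean distance from this copy to any affine hyperplane is at least a constant times $r$. Hence $\beta_n(\mu,y,r)$ is bounded below, and Theorem 4.4 gives convergence along all $K$.

**Cantor families of sheets.** Let $E=\Phi([0,1]^d\times\Gamma^{n-d})$, where $\Phi$ is a $C^1$ diffeomorphism and the $d$-dimensional sheets are nowhere tangent to an axis. This is a common local model for a strange attractor. Near any point of $E$, and for each $s$, one of the last $n-d$ components $g$ of $\Phi^{-1}$ has $|\partial_sg|\ge c'>0$.

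Consider a row of $\kappa$ cubes of side $\rho$ along the $s$th axis in that neighborhood. The function $g$ maps its center line onto an interval of length at least $c'\kappa\rho$, which contains a subinterval of length $cc'\kappa\rho$ that misses $\Gamma$. The image of each cube has diameter $O(\rho)$, so for large $\kappa$ one cube is mapped into this subinterval and misses $E$. Thus $E$ is a finite union of axis-porous sets, and every measure on $E$ satisfies (P).
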